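\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bas}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\grad}{grad}

\title{Basin Preservation Beyond Energy Cells in Modern Hopfield Retrieval:\\
Envelope Cells, Arbitrary Implicit Steps, and a Sharp Discrepancy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Villatoro (2026) proved that the modern Hopfield flow, the relaxed attention maps $\Psi_\theta$ with $0<\theta<2$, and implicit Euler with small steps retrieve the same memory on bounded sets called energy cells. We enlarge these sets and measure what lies outside them. For arbitrary patterns and any $\Theta\in[1,2]$, the sublevel components of $E-\frac12\Theta(2-\Theta)\|\nabla E\|^2$, taken up to the same escape energy, are preserved by the flow, by variable relaxed steps $\theta\le\Theta$, and by Picard-computed implicit steps of every size. The case $\Theta=2$ contains the earlier theorem. For $\Theta<2$ the cell is strictly larger unless the energy cell was already the whole basin, and the bound $\theta\le\Theta$ is optimal. For separated patterns and large inverse temperature $\beta$, the cells with $\Theta=1$ cover a ball of queries up to measure $O(1/\beta)$. The basins of the flow and of $\Psi_\theta$ then differ in measure $O(\theta/\beta)$, uniformly for $e^{-\beta}\le\theta\le1$. Three patterns in the plane attain this rate whenever $\theta\beta$ exceeds a constant. For each $\theta\in(1,2)$ the discrepancy in a large ball stays bounded away from zero as $\beta\to\infty$.
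\end{abstract}

\section{Introduction}\label{sec:intro}

A modern Hopfield network with patterns $\xi_1,\dots,\xi_N\in\R^d$ answers a query by lowering the energy $E(x)=\frac12\|x\|^2-\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x}$ \citep{ramsauer2021}. One may follow the flow $\dot x=-\nabla E(x)$, iterate $\Psi_\theta=\mathrm{id}-\theta\nabla E$, which is attention when $\theta=1$, or take implicit Euler steps. These procedures need not return the same memory. \citet[Theorem~4.5]{villatoro2026} proved that they do on every \emph{energy cell}, a connected component of $\{E<c\}$ containing a local minimizer and no other critical point. His theorem allows any constant $\theta\in(0,2)$, and implicit steps with $\Delta t\,(\frac\beta2\sigma_{\max}^2-1)<1$, where $\sigma_{\max}$ is the largest singular value of the pattern matrix. Energy cells are bounded, and the admissible implicit step shrinks like $1/\beta$. The first open problem of that paper is to estimate, in terms of $\theta$ and $\beta$, how much the basins differ outside the cells.

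Our first result, Theorem~\ref{thm:cells}, extends cell preservation with no assumption on the patterns or on $\beta$. For $\Theta\in[1,2]$ we replace $E$ by the envelope
\[
E_\Theta=E-\tfrac12\Theta(2-\Theta)\|\nabla E\|^2
\]
and keep the level $c$. The resulting \emph{envelope cell} contains the energy cell. It lies in the basin of the flow and in that of every schedule mixing relaxed steps $\theta_k\le\Theta$ with implicit steps of arbitrary size, provided the total progress diverges. The implicit steps are computed by any number of Picard iterations, including infinitely many. Taking $\Theta=\max\{1,\theta\}$ for $\Psi_\theta$, and $\Theta=1$ for the flow and implicit Euler, enlarges the certified region of each scheme in the earlier theorem.

Our second result, Theorem~\ref{thm:measure}, answers the open problem for separated patterns at large $\beta$. Let $Z_\theta$ be the set of queries in a fixed ball on which the basins of the flow and of $\Psi_\theta$ differ. Then
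\begin{equation}\label{eq:intro}
|Z_\theta|\le C\,\frac{\theta}{\beta}\qquad\text{for }e^{-\beta}\le\theta\le1 .
\end{equation}
Thus a larger $\beta$ improves the agreement, although it makes the flow stiffer. Section~\ref{sec:sharp} shows that neither exponent in \eqref{eq:intro} can be improved and that the estimate fails for every $\theta\in(1,2)$.

Both results rest on the convexity of the log-sum-exp. Convexity makes the envelopes decrease along every step, and it prevents the flow from contracting any direction at a rate above one. For \eqref{eq:intro} we also use two facts specific to the softmax: volume expands at a rate of order $\beta$ in the thin layer between the cells, and the softmax weights travel a distance bounded independently of $\beta$ along each trajectory. Sections~\ref{sec:framework}--\ref{sec:basins} contain the unconditional theory, and Section~\ref{sec:measure} the measure estimates.

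\paragraph{Related work.}
Energy cells, and the method of trapping an orbit in a cell by a monotone interpolant, come from \citet{villatoro2026}. That paper also treats the Picard branch of implicit Euler for all step sizes, but only on balls around well-separated patterns. The functions $E_\Theta$ are known. They have the form of the forward--backward envelope \citep{patrinos2013,themelis2020}, whose parameter is usually kept below the inverse Lipschitz constant of the gradient, here of order $1/\beta$. The member $E_1$ is a Legendre-type energy in the manner of \citet{hopfield1984} and \citet{krotov2021}; \citet{schimmenti2026} use it on the simplex to study bifurcations. Descent of $E$ under damped difference-of-convex steps is studied by \citet{niu2026}. What we add is the use of the envelopes as common basin certificates, with their optimal step range.

For a fixed landscape, the consistency of hill-climbing methods with the basins of the gradient flow is studied in modal clustering \citep{ariascastro2022}. We know of no earlier estimate such as \eqref{eq:intro}, which is uniform in the stiffness. Its proof borrows Jacobian and $BV$ bounds from the theory of one-sided Lipschitz fields \citep{bouchut2005,lions2023}, the gradient structure of replicator dynamics \citep{akin1979}, and the talweg method for bounding lengths of gradient curves \citep{kurdyka1998,dacunto2006}. We prove the versions that we need.

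\section{The retrieval flow and its time integrators}\label{sec:framework}

\subsection{The energy and its envelopes}

Let $N\ge2$, $X=(\xi_1,\dots,\xi_N)$, $M=\max_\mu\|\xi_\mu\|$ and $\beta>0$. Put
\[
h(x)=\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x},\qquad
p(x)=\operatorname{softmax}(\beta X^\top x),\qquad g=\nabla h=Xp .
\]
Then $E=\frac12\|x\|^2-h$, and we write $r(x)=\nabla E(x)=x-g(x)$. The energy is coercive, because
\begin{equation}\label{eq:coercive}
E(x)\ge\tfrac12\|x\|^2-M\|x\|-\beta^{-1}\log N .
\end{equation}
The Hessian of $h$ is
\begin{equation}\label{eq:A}
A(x)=\beta\sum_{\mu<\nu}p_\mu p_\nu\,(\xi_\mu-\xi_\nu)(\xi_\mu-\xi_\nu)^\top\succeq0 .
\end{equation}
Hence $g$ is monotone, $\langle g(y)-g(x),y-x\rangle\ge0$, and $D_h(y,x):=h(y)-h(x)-\langle g(x),y-x\rangle\ge0$. Since $A$ is bounded, the flow $\phi_t$ of $\dot x=-r(x)$ exists for all $t\in\R$. It satisfies
\begin{equation}\label{eq:voc}
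\phi_t(x)=e^{-t}x+\int_0^te^{-v}g(\phi_{t-v}(x))\,dv .
\end{equation}

For $\Theta\in[1,2]$ set $s=\Theta(2-\Theta)\in[0,1]$ and $E_\Theta=E-\frac s2\|r\|^2$. Thus $E_2=E$. We write $G=E_1$, so that
\begin{gather}
E_\Theta=(1-s)E+sG=G+\tfrac12(\Theta-1)^2\|r\|^2,\label{eq:envelope}\\
G=\langle x,g\rangle-h-\tfrac12\|g\|^2=\beta^{-1}\sum_\mu p_\mu\log p_\mu-\tfrac12\|g\|^2 .\label{eq:G}
\end{gather}
Expanding the square gives, for all $x$ and $y$,
\begin{equation}\label{eq:key}
E(y)+D_h(y,x)=G(x)+\tfrac12\|y-g(x)\|^2 .
\end{equation}

\subsection{Relaxed steps, implicit steps, and schedules}

The \emph{relaxed step} is $\Psi_\theta(x)=(1-\theta)x+\theta g(x)$. With a suitable choice of $\theta$ it is the explicit Euler, convex splitting or first-order exponential scheme \citep[Proposition~2.4]{villatoro2026}.

For $\Delta t>0$ let $\alpha=\Delta t/(1+\Delta t)$. The implicit Euler equation $y=x-\Delta t\,r(y)$ is the fixed point equation of the Picard iteration
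\begin{equation}\label{eq:picard}
y_0=x,\qquad y_{j+1}=(1-\alpha)x+\alpha g(y_j).
\end{equation}
The \emph{implicit step} is $\Phi_{\Delta t,m}(x)=y_m$ for $m\in\{1,2,\dots,\infty\}$, where $y_\infty=\lim y_j$. Lemma~\ref{lem:implicit} shows that this limit exists and solves the equation. In particular $\Phi_{\Delta t,\infty}$ is the implicit Euler map whenever the solution is unique.

\begin{definition}[Schedules]
Let $\Theta\in[1,2]$. Give the step $\Psi_\theta$ with $0<\theta\le\Theta$ the weight $\theta(2-\theta)$, and give the step $\Phi_{\Delta t,m}$ the weight $\Delta t/(1+\Delta t)$. A \emph{$\Theta$-schedule} is a sequence $\mathbf S=(S_0,S_1,\dots)$ of such steps whose weights $w_k$ satisfy $\sum_kw_k=\infty$. Its orbits are given by $x^{k+1}=S_k(x^k)$.
\end{definition}

We write $\Bas(x^\ast)$, $\Bas_{\mathbf S}(x^\ast)$ and $\Bas_\theta(x^\ast)$ for the sets of initial points that converge to $x^\ast$ under the flow, under $\mathbf S$, and under iteration of $\Psi_\theta$.

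\section{Dissipation of the envelopes}\label{sec:dissipation}

\begin{lemma}[The flow and relaxed steps]\label{lem:relaxed}
Let $\Theta\in[1,2]$. Then $E_\Theta$ is nonincreasing along the flow. For $0\le\theta\le\Theta$,
\[
E_\Theta(\Psi_\theta(x))\le E_\Theta(x),\qquad
E(\Psi_\theta(x))\le E(x)-\tfrac12\theta(2-\theta)\|r(x)\|^2 .
\]
In particular $E_\Theta\le E_\Theta(x)$ on the whole segment $[x,\Psi_\theta(x)]$.
\end{lemma}

\begin{proof}
Along the flow, $\frac{d}{dt}E_\Theta=-(1-s)\|r\|^2-s\,r^\top Ar\le0$. Let $y=\Psi_\theta(x)$. Then $y-g(x)=(1-\theta)r(x)$, so \eqref{eq:key} gives the inequality for $E$. Together with \eqref{eq:envelope} it also gives
\begin{equation}\label{eq:drop}
E_\Theta(x)-E_\Theta(y)=\tfrac12\big[(\Theta-1)^2-(\theta-1)^2\big]\|r(x)\|^2+\tfrac s2\|r(y)\|^2+D_h(y,x).
\end{equation}
For $1\le\theta\le\Theta$ all three terms are nonnegative. For $0<\theta<1$ we use
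\begin{equation}\label{eq:residual}
r(y)=(1-\theta)r(x)-\big(g(y)-g(x)\big).
\end{equation}
Since $y-x=-\theta r(x)$, monotonicity gives $\langle r(x),g(y)-g(x)\rangle\le0$, and hence $\|r(y)\|\ge(1-\theta)\|r(x)\|$. As $(\Theta-1)^2=1-s$, the right side of \eqref{eq:drop} is at least $\frac12(1-s)\theta(2-\theta)\|r(x)\|^2\ge0$. Finally, the segment consists of the points $\Psi_\tau(x)$ with $0\le\tau\le\theta$.
\end{proof}

The implicit scheme reduces to this lemma, because its inner iteration is attention for another network.

\begin{lemma}[Implicit steps of any size]\label{lem:implicit}
For every $x$ and $\Delta t>0$, the iteration \eqref{eq:picard} converges to a solution of $y=x-\Delta t\,r(y)$. There is a connected set, containing $x$ and every $y_m$ with $m\le\infty$, on which $E_\Theta\le E_\Theta(x)$ for all $\Theta\in[1,2]$. Moreover
\[
E(y_m)\le E(x)-\tfrac\alpha2\|r(x)\|^2\qquad(1\le m\le\infty).
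\]
\end{lemma}

\begin{proof}
Consider the network with patterns $(1-\alpha)x+\alpha\xi_\mu$ and inverse temperature $\beta/\alpha$, and mark its quantities by tildes. Then
\[
\tilde h(y)=(1-\alpha)\langle x,y\rangle+\alpha h(y),\qquad \tilde g(y)=(1-\alpha)x+\alpha g(y),
\]
so $y_{j+1}=\tilde g(y_j)$. For all patterns and temperatures, every attention orbit converges to a fixed point; this is \citet[Theorem~3.4]{villatoro2026}, an application of \citet{absil2005}. The first claim follows.

By \eqref{eq:G},
\[
\tilde G(y)=\alpha G(y)+\tfrac12\alpha(1-\alpha)\|x-g(y)\|^2-\tfrac12(1-\alpha)\|x\|^2 .
\]
Exchanging $x$ and $y$ in \eqref{eq:key} gives $\frac12\|x-g(y)\|^2=E(x)+D_h(x,y)-G(y)$. This yields the second of the following identities, and the first is immediate from the form of $\tilde h$:
\begin{align*}
\tilde E(y)-\tilde E(x)&=\alpha\big(E(y)-E(x)\big)+\tfrac12(1-\alpha)\|y-x\|^2,\\
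\tilde G(y)-\tilde G(x)&=\alpha^2\big(G(y)-G(x)\big)+\alpha(1-\alpha)D_h(x,y).
\end{align*}
Let $P$ be the closure of $\bigcup_j[y_j,y_{j+1}]$, a connected set. Apply Lemma~\ref{lem:relaxed} to the new network with $\theta=1$ and $\Theta\in\{1,2\}$. It shows that both left sides are nonpositive on $P$. Hence $E\le E(x)$ and $G\le G(x)$ on $P$, and \eqref{eq:envelope} gives the same inequality for each $E_\Theta$. Finally $\nabla\tilde E(x)=\alpha r(x)$, so
\[
\alpha\big(E(y_m)-E(x)\big)\le\tilde E(y_m)-\tilde E(x)\le\tilde E(y_1)-\tilde E(x)\le-\tfrac12\alpha^2\|r(x)\|^2 .\qedhere
\]
\end{proof}

\section{Common cores of discrete and continuous basins}\label{sec:basins}

\subsection{Envelope cells}

\begin{definition}[Cells]
Let $x^\ast$ be a local minimizer of $E$ and let $E(x^\ast)<c<\infty$. The \emph{envelope cell} $V^\Theta_c=V^\Theta_c(x^\ast)$ is the connected component of $\{E_\Theta<c\}$ that contains $x^\ast$. The \emph{energy cell} is $U_c=V^2_c$. The level $c$ is \emph{admissible} if $x^\ast$ is the only critical point of $E$ in $U_c$.
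\end{definition}

The admissible levels are the finite levels up to and including the escape energy of $x^\ast$ \citep[Lemma~4.2]{villatoro2026}. By \eqref{eq:envelope} the cells grow as $\Theta$ decreases. The next lemma shows that they gain no critical points in doing so.

\begin{lemma}[Invariance of the escape energy]\label{lem:escape}
For every $\Theta\in[1,2]$ we have $V^\Theta_c\cap\{E<c\}=U_c$. Consequently $V^\Theta_c$ and $U_c$ contain the same critical points of $E$.
\end{lemma}

\begin{proof}
By \eqref{eq:key}, $E(g(x))\le G(x)\le E_\Theta(x)$. So $g(V^\Theta_c)$ is a connected subset of $\{E<c\}$. It contains $g(x^\ast)=x^\ast$, and therefore lies in $U_c$. If $x\in V^\Theta_c$ and $E(x)<c$, then the segment $[x,g(x)]$ lies in $\{E<c\}$ by Lemma~\ref{lem:relaxed}, so $x\in U_c$. The reverse inclusion is clear. The last assertion holds because $E=E_\Theta$ at critical points.
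\end{proof}

\subsection{Preservation of envelope cells}

\begin{theorem}[Cell preservation]\label{thm:cells}
Let the patterns and $\beta>0$ be arbitrary. Let $c$ be an admissible level of a local minimizer $x^\ast$, and let $\Theta\in[1,2]$. Then
\[
U_c(x^\ast)\;\subseteq\;V^\Theta_c(x^\ast)\;\subseteq\;\Bas(x^\ast)\cap\bigcap_{\Theta\text{-schedules }\mathbf S}\Bas_{\mathbf S}(x^\ast).
\]
If $\Theta<2$, the first inclusion is strict unless $U_c(x^\ast)=\Bas(x^\ast)$.
\end{theorem}

\begin{proof}
We first note that $x^\ast$ is the only minimizer of $E$ on the compact set $\overline{U_c}$. Indeed, $E=c$ on $\partial U_c$, so any minimizer is an interior critical point.

Let $x^0\in V^\Theta_c$, and put $W=V^\Theta_c\cap\{E_\Theta\le E_\Theta(x^0)\}$. This set is closed, since a component of $\{E_\Theta<c\}$ is relatively closed in that set. By Lemmas~\ref{lem:relaxed} and~\ref{lem:implicit}, $x^k$ and $x^{k+1}$ lie in a connected set on which $E_\Theta\le E_\Theta(x^k)$. By induction the orbit stays in $W$. The same lemmas give
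\[
E(x^{k+1})\le E(x^k)-\tfrac12w_k\|r(x^k)\|^2 .
\]
Thus the orbit is bounded, by coercivity, and $\liminf\|r(x^k)\|=0$, because $\sum w_k=\infty$. Some subsequence therefore converges to a critical point in $W$, which is $x^\ast$ by Lemma~\ref{lem:escape}. Hence $E(x^k)\downarrow E(x^\ast)$. Any accumulation point lies in $W$ and has energy $E(x^\ast)<c$. It therefore lies in $U_c$, again by Lemma~\ref{lem:escape}, and minimizes $E$ there. So $x^k\to x^\ast$.

A trajectory of the flow from $x^0$ also stays in $W$, is bounded, and has $\int_0^\infty\|r\|^2dt<\infty$. The same argument shows that it converges to $x^\ast$.

Finally, suppose that $\Theta<2$ and $x\in\Bas(x^\ast)\setminus U_c$. The trajectory of $x$ meets $\partial U_c$ at a point $z$, which cannot be an equilibrium. Then $E_\Theta(z)<E(z)=c$. Since $U_c\cup\{z\}$ is connected, $z\in V^\Theta_c\setminus U_c$.
\end{proof}

Taking $\Theta=2$ and constant schedules recovers Theorem~4.5 of \citet{villatoro2026}. For large $\Delta t$ the implicit equation may have several solutions, and the choice matters. The global minimizer of the proximal functional can leave the cell \citep[Proposition~4.7]{villatoro2026}, whereas the solution selected by \eqref{eq:picard} never does.

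\subsection{Failure beyond the step range}

\begin{proposition}[Optimality of $\theta\le\Theta$]\label{prop:window}
Let $1\le\Theta<\theta<2$. For the patterns $\pm1$ in $\R$ and all large $\beta$, there are a local minimizer $x^\ast$, an admissible level $c$, and a point of $V^\Theta_c(x^\ast)$ whose $\Psi_\theta$-orbit converges to $-x^\ast\ne x^\ast$.
\end{proposition}

\begin{proof}
Here $g(x)=\tanh\beta x$. For $\beta>1$ the critical points are $0$ and two minimizers $\pm x^\ast$, with $x^\ast\to1$ as $\beta\to\infty$. The level $c=E(0)=-\beta^{-1}\log2$ is admissible for both minimizers, and $(-x^\ast,0)\subset U_c(-x^\ast)$.

Choose $b>0$ with $(\Theta-1)b<1<(\theta-1)b<2$, and let $x^0=1+b$. As $\beta\to\infty$ we have $c\to0$, and $E_\Theta(x)\to\frac12(\Theta-1)^2(x-1)^2-\frac12$ locally uniformly on $(0,\infty)$. So $[x^\ast,x^0]\subset V^\Theta_c(x^\ast)$ for large $\beta$. On the other hand $\Psi_\theta(x^0)\to1-(\theta-1)b\in(-1,0)$, so $\Psi_\theta(x^0)\in U_c(-x^\ast)$ for large $\beta$. Now apply Theorem~\ref{thm:cells} to this energy cell.
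\end{proof}

\section{The measure of the basin discrepancy}\label{sec:measure}

In this section the patterns are \emph{separated}, meaning that
\[
\Delta:=\min_{\mu\ne\nu}(\xi_\mu-\xi_\nu)^\top\xi_\mu>0 .
\]
Any distinct patterns of equal norm have this property. Queries range over $\Omega=\bar B(0,R)$ with $R\ge M$, and $|\cdot|$ denotes Lebesgue measure. The constants $C$, $\kappa$ and $\beta_0$ depend only on $X$ and $R$, and $C$ may change from line to line.

\subsection{The layer between the cells}

Put $\rho=\Delta/(4M)\le M/2$ and $\varepsilon=\rho^2/(8M^2)\le1/32$, and define
\[
c_\mu=-\tfrac12\|\xi_\mu\|^2+\tfrac14\rho^2,\qquad
K_\mu=\{x:p_\mu(x)>1-\varepsilon\},\qquad
L=\Omega\setminus\bigcup_\mu K_\mu .
\]
The next lemma starts from the concentration estimate of \citet{ramsauer2021}.

\begin{lemma}[Cores and layer]\label{lem:layer}
There is $\beta_0$ such that the following hold for $\beta\ge\beta_0$.
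\begin{enumerate}
\item[(a)] $E$ has exactly one critical point $x^\ast_\mu$ in $B(\xi_\mu,\rho)$. It is a local minimizer with admissible level $c_\mu$, and
\[
B(\xi_\mu,\tfrac23\rho)\subseteq U_{c_\mu}(x_\mu^\ast),\qquad K_\mu\subseteq V^1_{c_\mu}(x^\ast_\mu).
\]
\item[(b)] The sets $K_\mu$ and $\Omega$ are forward invariant under the flow and under $\Psi_\theta$ for $0\le\theta\le1$.
\item[(c)] $|L|\le C/\beta$, and $\|A\|\ge a\beta$ on $L$, where $a=\varepsilon N^{-2}\min_{\mu\ne\nu}\|\xi_\mu-\xi_\nu\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\bar B(\xi_\mu,\rho)$ we have $(\xi_\mu-\xi_\nu)^\top x\ge\Delta/2$ for $\nu\neq\mu$, so $1-p_\mu\le Ne^{-\beta\Delta/2}$. By \eqref{eq:A} and the identity $h=\xi_\mu^\top x-\beta^{-1}\log p_\mu$, it follows that $A\to0$ and $E\to\frac12\|x-\xi_\mu\|^2-\frac12\|\xi_\mu\|^2$ uniformly on this ball as $\beta\to\infty$. For large $\beta$, therefore, the ball lies in $K_\mu$ and $E$ is strictly convex on it. Moreover $E>c_\mu$ on its boundary and $E<c_\mu$ on $B(\xi_\mu,\frac23\rho)$. This proves everything except the inclusion of $K_\mu$.

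The set $K_\mu$ is convex, because $1/p_\mu$ is a convex function, and it contains $x_\mu^\ast$. On it $\|g-\xi_\mu\|<2M\varepsilon\le\rho$. By \eqref{eq:G}, on $K_\mu$,
\[
G\le-\tfrac12\|g\|^2\le-\tfrac12\|\xi_\mu\|^2+M\|g-\xi_\mu\|<c_\mu .
\]

(b) The map $g$ sends $K_\mu$ into $\bar B(\xi_\mu,\rho)\subset K_\mu$, so convexity gives invariance under $\Psi_\theta$. At a first exit time of the flow from the open set $K_\mu$, formula \eqref{eq:voc} would express the state as a convex combination of the initial point and a point of that ball. This is impossible. The invariance of $\Omega$ follows from \eqref{eq:voc} and $\|g\|\le M\le R$.

(c) At a point of $L$ the two largest weights satisfy $p_\mu\ge1/N$ and $p_\nu\ge\varepsilon/N$. The bound on $A$ follows from \eqref{eq:A}. Also $|(\xi_\mu-\xi_\nu)^\top x|\le\beta^{-1}\log(N/\varepsilon)$, so $L$ lies in $\binom N2$ slabs of width at most $C/\beta$.
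\end{proof}

The discrepancy set is
\[
Z_\theta=\Omega\cap\bigcup_\mu\big(\Bas(x^\ast_\mu)\mathbin{\triangle}\Bas_\theta(x^\ast_\mu)\big).
\]

\begin{theorem}[Discrepancy rate]\label{thm:measure}
For separated patterns there are $C,\kappa,\beta_0$ such that the following hold for all $\beta\ge\beta_0$.
\begin{enumerate}
\item[(a)] The cells $V^1_{c_\mu}(x^\ast_\mu)$ cover $\Omega$ up to a set of measure at most $C/\beta$. Outside this one set, the flow and all $1$-schedules retrieve the same memory.
\item[(b)] For every $\theta\in(0,1]$,
\[
|Z_\theta|\le\frac{C\,\theta^{\,1-\kappa/\beta}}{\beta}.
\]
In particular $|Z_\theta|\le Ce^\kappa\,\theta/\beta$ for $e^{-\beta}\le\theta\le1$.
\end{enumerate}
\end{theorem}

Part (a) follows at once from Lemma~\ref{lem:layer} and Theorem~\ref{thm:cells}. Part (b) is proved in Section~\ref{sec:proof}.

\begin{remark}[Comparison with energy cells]
Part (a) is false for energy cells. Since $G\le0$, we have $V^1_c=\R^d$ for $c>0$. By Lemma~\ref{lem:escape}, every admissible level is therefore at most $0$ as soon as there are two critical points. By \eqref{eq:coercive}, all admissible energy cells then lie in a ball of radius $2M+O(1/\beta)$. For $R>2M$ they miss at least the fraction $1-(2M/R)^d-o(1)$ of $\Omega$, whereas the envelope cells miss a fraction $O(1/\beta)$.
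\end{remark}

\subsection{Length and volume estimates}

For $y\in\R^d$, $v\in\R$ and $\tau>0$ define
\[
\omega(y,v)=\big\|\partial_v\,g(\phi_{-v}(y))\big\|,\qquad \ell_\tau(y)=\int_0^{2\tau}\omega(y,v)\,dv .
\]
Pointwise, $\omega$ can be of order $\beta$. Its integral is nevertheless bounded.

\begin{lemma}[Uniform length]\label{lem:length}
There is $\Lambda_N<\infty$, depending only on $N$, such that $\int_\R\omega(y,v)\,dv\le\Lambda_NM$ for all patterns, all $\beta$ and all $y$.
\end{lemma}

The proof is in Appendix~\ref{app:length}. The next lemma transfers this control from the flow to a discrete step. It is a resolvent estimate for the monotone map $g$.

\begin{lemma}[One-step comparison]\label{lem:compare}
If $0<\tau\le\frac12$ and $y=\Psi_\tau(x)$, then $\|g(y)-g(x)\|\le2\ell_\tau(y)$.
\end{lemma}

\begin{proof}
Let $t=-\log(1-\tau)\le2\tau$ and $x'=\phi_{-t}(y)$. By \eqref{eq:voc}, $y=(1-\tau)x'+\tau\bar g$, where $\bar g$ is a weighted average of $g(\phi_{-v}(y))$ over $v\in[0,t]$. Both $\bar g$ and $g(y)$ lie within $\ell_\tau(y)$ of $g(x')$. Equating the two expressions for $y$ gives
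\[
(1-\tau)(x-x')+\tau\big(g(x)-g(x')\big)=\tau\big(\bar g-g(x')\big).
\]
The two vectors on the left have nonnegative inner product. Hence $\|g(x)-g(x')\|\le\|\bar g-g(x')\|\le\ell_\tau(y)$, and the triangle inequality finishes the proof.
\end{proof}

Set $\lambda=a\beta/4$ and $\theta_0=1/(2d)$, and enlarge $\beta_0$ so that $\lambda\ge d$.

\begin{lemma}[Transport of volume]\label{lem:volume}
Let $0<\tau\le\theta_0$, $T\ge0$ and $k\in\{0,1,2,\dots\}$.
\begin{enumerate}
\item[(a)] $\Psi_\tau$ is a diffeomorphism of $\R^d$, and $\det D\Psi_\tau\ge1+\lambda\tau$ on $L$.
\item[(b)] If $\psi\ge0$ is measurable and vanishes on $\bigcup_\nu K_\nu$, then
\[
\int_\Omega\psi\circ\Psi_\tau^k\le(1+\lambda\tau)^{-k}\int_L\psi,\qquad
\int_\Omega\psi\circ\phi_T\le e^{-\lambda T}\int_L\psi .
\]
\item[(c)] $\|D\phi_T\|\le e^{(d-1)T}\det D\phi_T$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\Psi_\tau$ is the gradient of the smooth strongly convex function $\frac{1-\tau}2\|x\|^2+\tau h$, so it is a diffeomorphism. On $L$ we have $\|A\|\ge4\lambda$, and $(1-\tau)^{d-1}\ge\frac12$. Therefore
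\[
\det\big((1-\tau)I+\tau A\big)\ge(1-\tau)^{d-1}(1-\tau+4\lambda\tau)\ge1-d\tau+2\lambda\tau\ge1+\lambda\tau .
\]

(b) By Lemma~\ref{lem:layer}(b), an orbit that starts in $\Omega$ and is outside $\bigcup K_\nu$ at some time has been in $L$ until that time. Along such an orbit $\det D\Psi_\tau^k\ge(1+\lambda\tau)^k$. For the flow, $\det D\phi_T=\exp\int_0^T(\operatorname{tr}A-d)\,dt\ge e^{\lambda T}$. Now change variables.

(c) The matrix $Y=D\phi_t$ solves $\dot Y=(A-I)Y$ with $A\succeq0$. Thus $\frac d{dt}\|Yv\|^2\ge-2\|Yv\|^2$ for each vector $v$, and every singular value of $D\phi_T$ is at least $e^{-T}$. The determinant is positive and equals the product of the singular values.
\end{proof}

\subsection{Proof of the discrepancy rate}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}(b)]
We always have $Z_\theta\subseteq L$, which settles the case $\theta>\theta_0$. Let $\theta\le\theta_0$, fix $\mu$, and abbreviate $\Bas=\Bas(x_\mu^\ast)$ and $\Bas_\theta=\Bas_\theta(x_\mu^\ast)$.

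Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[1-\varepsilon,1]$. Set $f=\chi\circ p_\mu$ and $u_T=f\circ\phi_T$ for $T\ge0$. Both functions equal $1$ on $K_\mu$ and $0$ on every other $K_\nu$. Since $\nabla p_\mu=\beta p_\mu(\xi_\mu-g)$,
\begin{equation}\label{eq:bv}
\int_\Omega\|\nabla f\|\le C\beta|L|\le C .
\end{equation}

\emph{Step 1: telescoping.} On $\Omega$ we have $|\one_{\Bas}-u_T|\le\one_L\circ\phi_T$. By Lemma~\ref{lem:volume}(b), the integral of this function is at most $Ce^{-\lambda T}$. The same lemma, with $\psi=\one_L$, shows that almost every $\Psi_\theta$-orbit from $\Omega$ enters some $K_\nu$. Along such an orbit, $u_T(\Psi_\theta^k(x))=\one_{\Bas_\theta}(x)$ for all large $k$. Now put $\psi=|u_T\circ\Psi_\theta-u_T|$, which vanishes on $\bigcup K_\nu$. Then $|\one_{\Bas_\theta}-u_T|\le\sum_{k\ge0}\psi\circ\Psi_\theta^k$ almost everywhere on $\Omega$. Summing the geometric series in Lemma~\ref{lem:volume}(b) gives
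\begin{equation}\label{eq:step1}
|\Omega\cap(\Bas\mathbin{\triangle}\Bas_\theta)|\le Ce^{-\lambda T}+\frac{1+\lambda\theta}{\lambda\theta}\int_L\psi .
\end{equation}

\emph{Step 2: the defect of one step.} We have $\psi(x)\le\int_0^\theta|\langle\nabla u_T(\Psi_\tau(x)),r(x)\rangle|\,d\tau$. For $y=\Psi_\tau(x)$, identity \eqref{eq:residual} reads $(1-\tau)r(x)=r(y)+g(y)-g(x)$. By Lemma~\ref{lem:compare}, the integrand is therefore at most
\[
2|\langle\nabla u_T(y),r(y)\rangle|+4\|\nabla u_T(y)\|\,\ell_\tau(y).
\]
Integrate over $x\in L$ and change variables to $y\in\Omega$, using Lemma~\ref{lem:volume}(a). This gives
\begin{equation}\label{eq:step2}
\int_L\psi\le\int_0^\theta\frac{2I(T)+4J(T,\tau)}{1+\lambda\tau}\,d\tau,
\end{equation}
where
\[
I(T)=\int_\Omega|\langle\nabla u_T,r\rangle|,\qquad J(T,\tau)=\int_\Omega\|\nabla u_T\|\,\ell_\tau .
\]
A flow transports its own vector field, so $\langle\nabla u_T,r\rangle=\langle\nabla f,r\rangle\circ\phi_T$. By Lemma~\ref{lem:volume}(b), \eqref{eq:bv} and the bound $\|r\|\le2R$ on $\Omega$, we get $I(T)\le Ce^{-\lambda T}$.

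\emph{Step 3: averaging in $T$.} In $J$, use $\|\nabla u_T\|\le\|D\phi_T\|\,\|\nabla f\circ\phi_T\|$ and substitute $z=\phi_T(y)\in\Omega$. Lemma~\ref{lem:volume}(c) gives
\[
J(T,\tau)\le e^{(d-1)T}\int_\Omega\|\nabla f(z)\|\int_T^{T+2\tau}\omega(z,v)\,dv\,dz .
\]
A given $v$ belongs to $[T,T+2\tau]$ only for $T$ in an interval of length $2\tau$. By Fubini's theorem, Lemma~\ref{lem:length} and \eqref{eq:bv}, for any $T_0\ge0$,
\[
\int_{T_0}^{T_0+1}J(T,\tau)\,dT\le C\,\tau\,e^{(d-1)T_0}.
\]

The left side of \eqref{eq:step1} does not depend on $T$. We insert \eqref{eq:step2} and average over $T\in[T_0,T_0+1]$. Since $\tau/(1+\lambda\tau)$ is increasing and $(1+\lambda\theta)/\lambda\le2$,
\begin{align*}
|\Omega\cap(\Bas\mathbin{\triangle}\Bas_\theta)|
&\le Ce^{-\lambda T_0}+C\,\frac{1+\lambda\theta}{\lambda\theta}\Big(\theta e^{-\lambda T_0}+\frac{\theta^2e^{(d-1)T_0}}{1+\lambda\theta}\Big)\\
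&\le C\Big(e^{-\lambda T_0}+\frac\theta\lambda\,e^{(d-1)T_0}\Big).
\end{align*}
Take $T_0=\lambda^{-1}\log(\lambda/\theta)$. Then $e^{-\lambda T_0}=\theta/\lambda$. Also $e^{(d-1)T_0}\le e^{d}\,\theta^{-(d-1)/\lambda}$, because $\log\lambda\le\lambda$. Summing over $\mu$ proves the claim with $\kappa=4(d-1)/a$.
\end{proof}

\subsection{Sharpness and the threshold at attention}\label{sec:sharp}

In the following example, attention averages two tied patterns and lands in the core of a third. The flow breaks the tie before this can happen.

\begin{proposition}[The rate is attained]\label{prop:lower}
Let $\xi_0=(0,5)$, $\xi_\pm=(\pm4,3)$ and $R\ge5$. There is a constant $\eta$ such that
\[
|Z_\theta|\ge\frac{\theta}{136\,\beta}\qquad\text{whenever }\ \eta/\beta\le\theta\le1 .
\]
\end{proposition}

\begin{proof}
The patterns are distinct and have equal norm, so they are separated. We take $\eta\ge\max\{1,\beta_0\}$ large, and note that $\beta\ge\eta$. In the variable $z=\beta x$ the weights $p_0,p_\pm$ are proportional to $e^{5z_2}$ and $e^{3z_2\pm4z_1}$. Hence
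\[
g_1=4(1-p_0)\tanh(4z_1),\qquad 3\le g_2\le5 .
\]
Let $x$ lie in the rectangle $[\frac1{68\beta},\frac1{34\beta}]\times[-\theta,-\frac\theta2]\subset\Omega$, whose area is $\theta/(136\beta)$. We show that $x\in Z_\theta$.

The point $y=\Psi_\theta(x)$ satisfies $y_2\ge2\theta$ and $0\le y_1\le z_1/\beta+16\theta z_1\le17\theta z_1\le\theta/2$. Therefore $p_\pm(y)\le e^{\beta(4y_1-2y_2)}\le e^{-2\eta}$. For large $\eta$ this gives $y\in K_0$, and so $x\in\Bas_\theta(x_0^\ast)$.

For the flow, fix $\sigma_0>0$ with $2e^{-\sigma_0/2}<\varepsilon$, and take $\eta\ge20\sigma_0$. The curve $z(\sigma)=\beta\phi_{\sigma/\beta}(x)$ solves $z'=g-z/\beta$. For $0\le\sigma\le\sigma_0$ we have $e^{-\sigma/\beta}\ge\frac12$, and so
\[
z_2(\sigma)\le-\eta/4+5\sigma_0\le0,\qquad|z_1(\sigma)|\le1+4\sigma_0 .
\]
In particular $p_0\le\frac13$. As long as $z_1\ge\frac1{68}$, it follows that
\[
z_1'\ge\tfrac83\tanh\tfrac1{17}-(1+4\sigma_0)/\eta\ge\tfrac18
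\]
for large $\eta$, since $\frac83\tanh\frac1{17}>0.15$. Thus $z_1$ increases and $z_1(\sigma_0)\ge\sigma_0/8$. At that time $p_0+p_-\le e^{2z_2-4z_1}+e^{-8z_1}<\varepsilon$. The trajectory has entered $K_+$, so $x\in\Bas(x_+^\ast)$.
\end{proof}

Any set on which the flow and attention retrieve the same memory avoids $Z_1$. So the order $1/\beta$ in Theorem~\ref{thm:measure}(a) cannot be improved by any choice of common cores.

\begin{proposition}[Overrelaxation leaves a discrepancy of order one]\label{prop:over}
For any separated patterns, any $\theta\in(1,2)$ and any $R>M+2M/(\theta-1)$, we have $\liminf_{\beta\to\infty}|Z_\theta|>0$.
\end{proposition}

\begin{proof}
Choose $\mu,\nu$ maximizing $\|\xi_\mu-\xi_\nu\|$, and let $\bar x=\xi_\mu+(\xi_\mu-\xi_\nu)/(\theta-1)$, an interior point of $\Omega$. By maximality, $(\xi_\mu-\xi_j)^\top(\xi_\mu-\xi_\nu)\ge0$ for all $j$. Hence $(\xi_\mu-\xi_j)^\top\bar x\ge\Delta$ for $j\ne\mu$.

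Fix a closed ball $W\subset\Omega$ about $\bar x$ with positive radius at most $\rho/2$. As $\beta\to\infty$, uniformly for $x\in W$,
\[
p_\mu(x)\to1,\qquad\Psi_\theta(x)\to\xi_\nu-(\theta-1)(x-\bar x).
\]
For large $\beta$, then, $W\subset K_\mu$ and $\Psi_\theta(W)\subset B(\xi_\nu,\frac23\rho)\subseteq U_{c_\nu}(x_\nu^\ast)$. Theorem~\ref{thm:cells} gives $W\subset\Bas(x_\mu^\ast)\cap\Bas_\theta(x_\nu^\ast)$, so $W\subseteq Z_\theta$.
\end{proof}

\section{Conclusions}

Energy cells are the smallest members of a family of common basin cores. All members have the same escape energy, and all are preserved by Picard-computed implicit steps of any size. For schemes with $\theta\le1$ one may use the largest member, which for separated patterns at large $\beta$ covers all but a fraction $O(1/\beta)$ of the queries in a ball. The worst-case discrepancy of $\Psi_\theta$ has order exactly $\theta/\beta$ for $\eta/\beta\le\theta\le1$, and order one on large balls for each $\theta\in(1,2)$. Attention is thus the largest relaxation whose basins approach those of the flow on every ball as $\beta\to\infty$.

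Three questions remain. We have not proved a matching lower bound for $\theta<\eta/\beta$, and we do not know whether the factor $\theta^{-\kappa/\beta}$ is needed for $\theta<e^{-\beta}$. The constant in Theorem~\ref{thm:measure}(b) is not explicit, and we have not tracked its growth in $N$ and $d$. Finally, Theorem~\ref{thm:measure}, unlike Theorem~\ref{thm:cells}, requires separated patterns and large $\beta$, so it does not cover regimes with mixture attractors.

\appendix

\section{Uniform length of the softmax trajectory (proof of Lemma~\ref{lem:length})}\label{app:length}

\paragraph{A gradient flow on the sphere.}
Let $x(t)$, $t\in\R$, be a trajectory, and set
\[
\Gamma=\beta X^\top X,\qquad\varphi_\mu=\log p_\mu-(\Gamma p)_\mu,\qquad\bar\varphi=\sum_\mu p_\mu\varphi_\mu .
\]
Since $\log p_\mu=\beta(\xi_\mu^\top x-h)$, we have $\beta\xi_\mu^\top\dot x=-\varphi_\mu-\beta h$. Differentiating the softmax gives $\dot p_\mu=-p_\mu(\varphi_\mu-\bar\varphi)$.

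The vector $q$ with entries $q_\mu=\sqrt{p_\mu}$ lies on the unit sphere $\mathbb S\subset\R^N$. Define
\[
F_\Gamma(q)=\sum_\mu q_\mu^2\log q_\mu^2-\frac12\sum_{\mu,\nu}\Gamma_{\mu\nu}q_\mu^2q_\nu^2,\qquad 0\log0=0 .
\]
This function is $C^1$ on all of $\mathbb S$ and smooth where all $q_\mu>0$. There its spherical gradient has components $2q_\mu(\varphi_\mu-\bar\varphi)$. Hence $\dot q=-\frac14\grad F_\Gamma(q)$. By the Cauchy--Schwarz inequality,
\[
\Big\|\frac d{dt}g(x(t))\Big\|\le M\sum_\mu|\dot p_\mu|\le2M\|\dot q\| .
\]
It suffices to bound the length of $q$ uniformly over symmetric $N\times N$ matrices $\Gamma$.

\paragraph{A comparison curve.}
The real field with the exponential function is o-minimal \citep{wilkie1996}. The function $F_\Gamma(q)$ and its gradient are definable in this structure, jointly in $(\Gamma,q)$. We use two standard properties of o-minimal expansions of the real field \citep[Chapters~3, 6 and~7]{vandendries1998}.
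\begin{enumerate}
\item[(i)] \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item[(ii)] \emph{Uniform monotonicity.} For a definable family of maps from intervals to $\R^N$ there is an integer $n$ with the following property. After finitely many points are removed, the domain of each member splits into at most $n$ open intervals on which all coordinates are $C^1$ and monotone.
\end{enumerate}
For each $c$ in the interval $F_\Gamma(\mathbb S)$, the continuous function $\|\grad F_\Gamma\|$ attains its minimum on the compact level set $\{F_\Gamma=c\}$. By (i) we can choose a minimizer $\gamma_\Gamma(c)$ definably in $(\Gamma,c)$. The coordinates of $\gamma_\Gamma$ lie in $[-1,1]$, so (ii) gives $\int\|\gamma_\Gamma'(c)\|\,dc\le2Nn$, with $n$ depending only on $N$. Differentiating $F_\Gamma(\gamma_\Gamma(c))=c$ shows that, for all but finitely many $c$,
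\[
1\le\|\grad F_\Gamma(\gamma_\Gamma(c))\|\,\|\gamma_\Gamma'(c)\| .
\]

\paragraph{The length bound.}
If $q(t)$ is constant there is nothing to prove. Otherwise the gradient never vanishes along it, by uniqueness for the smooth equation in the positive orthant. We may then reparametrize by the strictly decreasing quantity $c=F_\Gamma(q(t))$. By the minimality of $\gamma_\Gamma(c)$,
\[
\int_\R\|\dot q\|\,dt=\int\frac{dc}{\|\grad F_\Gamma(q)\|}\le\int\|\gamma_\Gamma'(c)\|\,dc\le2Nn .
\]
The lemma holds with $\Lambda_N=4Nn$. \qed

\end{document}
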